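# On the Existence of Reduced Kernel Mean Embedding Specifications

Claude

*Autonomous unpublished manuscript*

## Abstract

A learnware is described by its reduced kernel mean embedding (RKME), the set of $M$ weighted points whose embedding is closest to that of the training data. Is there always a closest set? We show that there is not, even for Gaussian data and the Gaussian kernel. In dimension $d\ge3$ and for wide kernels, the RKME exists when $M\le d+1$ and fails to exist when $d+2\le M\le 2d-1$. Better and better reduced sets push some of their points together at the mean, and the weights diverge. For $M=d+2$ and large $d$, we find the exact range of bandwidths in which the collapsed limit is optimal. Finite datasets are also affected: $N$ Gaussian examples force weights of order at least $N$, and for every $d\ge3$ and $M\ge5$ an open set of datasets has no RKME.

## 1 Introduction

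Wu, Xu, Liu and Zhou [2020] proposed the RKME as the specification of a pre-trained model. A provider approximates the kernel mean embedding of her data by $M$ constructed points with real weights. A user compares this approximation with her own data, and samples from it by kernel herding.

The specification is defined by a minimization, and later theory studies the minimizer [Lei et al., 2024]. However, the weights are unbounded, so the minimum need not be attained. Two approaching points with large opposite weights imitate a derivative of the kernel. One might expect this to be useless when the target is a probability distribution, and the classical theory on the real line supports that expectation.

In higher dimensions the expectation is wrong. Consider the kernel $\exp(-\gamma|x-x'|^2)$ and the distribution $N(0,\sigma^2I_d)$. This paper contributes the following results.

- **Sizes.** For $d\ge3$ and small $\gamma\sigma^2$, we decide existence for every $M<2d$. The RKME exists exactly when $M\le d+1$, and otherwise we identify what minimizing sequences converge to (Theorem 1).
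- **Bandwidths.** For $M=d+2$ and large $d$, the collapsed limit is optimal exactly when $\gamma\sigma^2\le(d-1)/(d+2)$ (Theorem 2). The median heuristic gives $\gamma\sigma^2$ of order $1/d$, well inside this range.
- **Datasets.** Nearly optimal weights grow at least linearly with the sample size. Nonexistence occurs on open sets of datasets for all $d\ge3$ and $M\ge5$ (Theorem 3).

Section 2 recalls the tools and Section 3 sets up the problem. Section 4 contains the theorems and proofs, and Sections 5 and 6 discuss earlier work and what remains open.

## 2 Background

### 2.1 Reduced Set Construction

Throughout, $k(x,x')=\exp(-\gamma|x-x'|^2)$ on $\mathbb R^d$, with reproducing kernel Hilbert space $\mathcal H_k$. This is the usual Gaussian kernel; the formula printed by Wu et al. omits the square. The embedding of a finite signed measure $\nu$ is $\mu(\nu)=\int k(x,\cdot)\,d\nu(x)$. An *RKME of size $M$* for a distribution $P$ is a minimizer of

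$$\Big\|\mu(P)-\sum_{m=1}^M\beta_mk(z_m,\cdot)\Big\|_{\mathcal H_k}^2,\qquad \beta_m\in\mathbb R,\ z_m\in\mathbb R^d. \tag{1}$$

For a dataset, $P$ is the empirical distribution.

### 2.2 Moments and Hankel Forms

A linear functional $L$ on real polynomials has moment tensors $m_n=L(x^{\otimes n})$ and *Hankel form* $H(f,g)=L(fg)$. The *rank* of $L$ is the rank of $H$. An *$M$-point functional* is a real combination of at most $M$ evaluations at points of $\mathbb R^d$. Its rank is at most $M$.

We identify homogeneous polynomials with symmetric tensors, write $|\cdot|$ for the Frobenius norm, and put $q=|x|^2$. The block $H_{ij}$ between degrees $i$ and $j$ satisfies
$$|H_{ij}|=|m_{i+j}|,\qquad \operatorname{tr}H_{jj}=L(q^j).$$

The following facts are standard in the theory of flat extensions [Curto and Fialkow, 1996].

**Lemma 1.** *Let $L$ have rank at most $M$. Let $p=(1,p_2,\dots,p_M)$ consist of polynomials of degree at most two, with $\Gamma=L(pp^\top)$ invertible. Put $X_i=\Gamma^{-1}L(x_ipp^\top)$. Then*

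$$L(fg)=L(fp)^\top\Gamma^{-1}L(gp), \tag{2}$$

$$m_n=\operatorname{Sym}\big[(\Gamma X_{i_1}\cdots X_{i_n})_{11}\big]_{i_1,\dots,i_n}. \tag{3}$$

*If $L$ is an $M$-point functional, its points are the joint eigenvalues of the $X_i$, and $f=L(fp)^\top\Gamma^{-1}p$ at those points. If $H$ is positive semidefinite, $L$ is an $M$-point functional with positive weights.*

*Proof.* The kernel of $H$ is an ideal, and $p$ is a basis of the quotient. In this basis $f$ has coordinates $\Gamma^{-1}L(fp)$, and $X_i$ is multiplication by $x_i$. For an $M$-point functional, the quotient is the algebra of functions on its points. If $H\succeq0$, the $X_i$ are commuting self-adjoint operators, and the spectral theorem applies. ∎

The right side of (3) makes sense for arbitrary values of $m_{\le5}$ near the given ones. It depends on $p$ only through its span. It is smooth, and its derivatives of any fixed order are locally bounded by $C^n$.

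## 3 Framework

### 3.1 Problem Formulation

Let $P=N(0,\sigma^2I_d)$, and put
$$\rho^2=\frac{\sigma^2}{1+2\gamma\sigma^2},\qquad s=2\gamma\rho^2,\qquad c_0=(1+2\gamma\sigma^2)^{-d/2},\qquad b_n=\frac{s^n}{n!}.$$
To a signed measure $\nu$ we attach the functional $L(f)=c_0^{-1}\int f(x/\rho)e^{-\gamma|x|^2}d\nu$. Expanding $e^{2\gamma x\cdot x'}$ gives
$$\|\mu(\nu)\|^2_{\mathcal H_k}=c_0^2\|L\|^2,\qquad \|L\|^2:=\sum_{n\ge0}b_n|m_n|^2.$$
We use this to identify $\mathcal H_k$ with the Hilbert space of functionals of finite norm. The distribution $P$ becomes the standard Gaussian expectation $G$, whose moments we call $g_n$. So (1) asks for the minimum over $M$-point functionals of
$$F(L)=\|L-G\|^2=\sum_n b_n|m_n-g_n|^2.$$
The odd moments $g_n$ vanish, and Wick's formula gives $\langle m_{2j},g_{2j}\rangle=(2j-1)!!\operatorname{tr}H_{jj}$.

Let $\mathcal R_M$ be the set of functionals of finite norm and rank at most $M$. It is defined by vanishing minors, so it is weakly closed, and $F$ attains its minimum there. We will find these relaxed minimizers. Suppose one of them is a norm limit of $M$-point functionals. Then the two infima agree, and every minimizing sequence has a subsequence converging weakly to a relaxed minimizer. The distances to $G$ also converge, so this convergence holds in norm.

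### 3.2 Upload Phase

Let $\delta_z$ be evaluation at $z$, and let $\Delta_W$ be evaluation at the origin of the Laplacian along a subspace $W$. If $\dim W=n$ and $u_0,\dots,u_n\in W$ are the unit vertices of a regular simplex, then

$$\frac{n}{(n+1)\varepsilon^2}\sum_{i=0}^n(\delta_{\varepsilon u_i}-\delta_0)\longrightarrow\tfrac12\Delta_W\qquad(\varepsilon\to0) \tag{4}$$

in norm. Hence $d+2$ points can approach
$$L_*=\delta_0+\tfrac12\Delta_{\mathbb R^d},\qquad\text{whose embedding is}\quad \Phi_*(x)=c_0(1+\gamma s|x|^2)e^{-\gamma|x|^2}.$$
This functional matches $G$ through degree three.

More generally, let $M=d+2+r$ with $r<d$. Let $e_1,\dots,e_r$ be orthonormal, with orthogonal complement $W$. Then $M$ points can approach

$$w_0\delta_0+\tfrac w2\Delta_W+\sum_{a=1}^rw_a(\delta_{t_ae_a}+\delta_{-t_ae_a}),\qquad w\ne0. \tag{5}$$

No functional (5) is a finite combination of evaluations, because evaluations and derivatives at distinct points are linearly independent on polynomials.

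### 3.3 Deployment Phase

Herding approximates a specification by probability measures, whose Hankel forms are positive semidefinite. But $L_*((q-d)^2)=-d^2$. For every specification in a neighbourhood of $\Phi_*$, the herding error is therefore bounded away from zero, however many examples are drawn. Where $\Phi_*$ is optimal, solving (1) accurately in the upload phase prevents herding from converging to the specification.

## 4 Theory

### 4.1 Wide Kernels

We regard a symmetric four-tensor $Q$ as an operator on symmetric matrices. The first half of the next proof is Moore's [1977] argument for flat bilinear forms.

**Lemma 2.** *Let $0\le r\le d-3$ and $\operatorname{rank}(Q-I\otimes I)\le r+1$. Then $|Q-g_4|^2\ge|g_4|^2-9r$. Equality forces $Q=3\sum_{a\le r}e_a^{\otimes4}$ with $e_1,\dots,e_r$ orthonormal.*

*Proof.* Put $B(u,v)=Q(u,v,\cdot,\cdot)$, and choose $x$ maximizing the rank of $B(x,\cdot)$. Since $\operatorname{rank}Q\le r+2<d$, some $n\ne0$ has $B(x,n)=0$. For every $y$ there is a $w$ with $B(y,n)=B(x,w)$; otherwise $B(x+ty,\cdot)$ would have larger rank for small $t\ne0$. Therefore
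$$Q(y,n,n,y)=Q(x,w,n,y)=0.$$
So $n\otimes n\in\ker Q$, and $I$ is outside the range of $Q$. It follows that $\operatorname{rank}Q=\operatorname{rank}(Q-I\otimes I)-1\le r$. Hence
$$|g_4|^2-|Q-g_4|^2=6\operatorname{tr}Q-|Q|^2\le9r.$$

Equality means $Q=3\Pi$, where $\Pi=\sum_{a\le r}S_a\otimes S_a$ and the $S_a$ are orthonormal symmetric matrices. Full symmetry of $\Pi$ gives $\Pi(I)=\sum_aS_a^2$. Consequently
$$\sum_{a,b}\operatorname{tr}(S_a^2S_b^2)=\langle I,\Pi I\rangle=r,\qquad \sum_{a,b}\operatorname{tr}(S_aS_bS_aS_b)=|\Pi|^2=r.$$
Thus $\sum_{a,b}|[S_a,S_b]|^2=0$, and the $S_a$ are diagonal in a common orthonormal basis. In that basis $\Pi_{iijj}=\Pi_{ijij}=0$ for $i\ne j$. Since $\Pi$ is a projection, the claim follows. ∎

**Theorem 1 (Existence by size).** *For each $d\ge3$ there is $\gamma_d>0$ such that the following hold for $P=N(0,\sigma^2I_d)$ whenever $\gamma\sigma^2<\gamma_d$.*

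1. *If $M\le d+1$, an RKME exists, and every RKME has positive weights.*
2. *If $d+2\le M\le2d-1$, no RKME exists. Every limit point of a minimizing sequence has the form (5). Along such a sequence, exactly $2d+4-M$ points tend to the mean, and $\sum_m|\beta_m|\to\infty$.*

*Proof.* Take any sequence $s\to0$ and minimizers $L$ of $F$ on $\mathcal R_M$. It suffices to identify $L$ eventually along a subsequence. Constants may depend on $d$.

Suppose $M\le d+1$. A centred regular simplex with identity covariance in $\mathbb R^{M-1}$ gives $F(L)\le b_2(d-M+1)+O(s^3)$. So $m_0\to1$, $m_1\to0$, and $m_2$ is bounded. Any limit $A$ of $m_2$ has rank at most $M-1$ and satisfies $|I-A|^2\le d-M+1$. It is therefore a projection of rank $M-1$. Eventually $H$ has $M$ positive directions among the affine polynomials. Hence $H\succeq0$, and Lemma 1 proves part 1.

Now let $M=d+2+r$ with $0\le r\le d-3$. We locate the moments of $L$ through degree five, and then show that $L$ can be strictly improved unless it has the form (5).

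*Step 1: the first four moments.* Let
$$L_0=\delta_0+\tfrac12\Delta_W+\tfrac16\sum_{a\le r}(\delta_{\sqrt3e_a}+\delta_{-\sqrt3e_a}-2\delta_0).$$
This belongs to $\mathcal R_M$, so

$$F(L)\le F(L_0)=b_4(|g_4|^2-9r)+O(s^6). \tag{6}$$

Thus $m_{\le3}\to(1,0,I,0)$ and $m_4$ is bounded. For a limit $Q$ of $m_4$, the limiting Hankel form on degrees at most two has rank $d+1+\operatorname{rank}(Q-I\otimes I)$. By Lemma 2 and (6), after a rotation, $m_4\to3\sum_ae_a^{\otimes4}$.

*Step 2: a finer description.* Write the coordinates as $(x_1,\dots,x_r,y)$ with $y\in W$. Let $p$ consist of $1$, the $d$ coordinates, the $x_a^2$, and $|y|^2$. Its Gram matrix under $L_0$ has determinant $-(d-r)^23^r\ne0$, so Lemma 1 applies to $L$. Put $\theta=|m_1|+|m_3|$. We claim that

$$m_4=\sum_{a\le r}v_a^{\otimes4}+O(\theta^2),\qquad v_a\to3^{1/4}e_a. \tag{7}$$

Let $\mathcal K$ be spanned by the products of two distinct coordinates and the differences $y_i^2-y_j^2$. It lies in the Hankel kernel of $L_0$, and it complements the span of $p$ in degrees at most two.

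The span of $\mathcal K\cdot\mathcal K$ contains every quartic monomial not divisible by some $x_a^3$. Indeed, a monomial with all exponents at most two is a product of two squarefree quadratics. Modulo those monomials,
$$y_i^3u=(y_iu)(y_i^2-y_l^2),\qquad y_i^4=(y_i^2-y_j^2)(y_i^2-y_l^2).$$
Here $u\ne y_i$ is a coordinate, and the variables in each formula are chosen distinct. This is possible because $\dim W\ge3$.

Consider the Hankel form on degrees zero and two. Let $\Theta(m_0,m_2,m_4)$ be its Schur complement with respect to the even members of $p$. By (2), $\Theta=O(\theta^2)$ at $L$. Near $L_0$, the map $\Theta$ vanishes on the manifold
$$\Big\{m_0,m_2\text{ arbitrary},\ m_4=\sum_{a\le r}v_a^{\otimes4}\Big\},$$
because the form has rank at most $r+2$ there. The derivative of $\Theta$ at $L_0$ restricts a variation of $m_4$ to $\mathcal K\cdot\mathcal K$. Its kernel thus has at most $rd$ dimensions in the variable $m_4$, and so equals the tangent space of the manifold. The distance to the manifold is therefore locally $O(|\Theta|)$, which proves (7).

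By (7), $|m_4-g_4|^2\ge|g_4|^2-9r-C\theta^2$. The terms of degrees one and three in $F$ absorb $Cb_4\theta^2$, so (6) gives $|m_5|^2=O(s)$. Hence $m_{\le5}$ tends to the moments of $L_0$.

*Step 3: a symmetric competitor.* Rotate so that Gram–Schmidt applied to the $v_a$ gives the $e_a$. Choose $L'$ of the form (5) that agrees with $L$ on $1$, $x_a^2$ and $|y|^2$, and has $L'(x_a^4)=|v_a|^4$. Denote its moments by $m_n'$, and put
$$\eta=\theta+|m_5|+|m_2-m_2'|,\qquad \omega=\max_a\big|v_a-|v_a|e_a\big|,$$
with $\omega=0$ if $r=0$. We show that $\omega=O(\eta)$.

Choose bounded linear forms $\xi_a$ with $\xi_a(v_b)=\mathbf 1_{a=b}$. For $a\ne b$, apply (2) to the two factorizations
$$\xi_a^3\cdot\xi_b^3=(\xi_a^2\xi_b)(\xi_a\xi_b^2).$$
By (7), the first gives $v_a^\top m_2^{-1}v_b+O(\eta)$ and the second gives $O(\eta)$. The matrix $m_2'$ is diagonal and tends to $I$, so $v_a\cdot v_b=O(\eta)+o(\omega)$. Gram–Schmidt gives $\omega\le C\sum_{a\ne b}|v_a\cdot v_b|$. Hence $\omega=O(\eta)$, and $|m_{\le5}-m'_{\le5}|=O(\eta)$.

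*Step 4: comparison.* By (3), the part of $F$ of degree at least six is a smooth function $h(m_{\le5})$. Its first two derivatives are $O(s^6)$ near $L_0$. Both $h$ and $L'$ are invariant under the group generated by sign changes of the $x_a$ and orthogonal maps of $W$. The derivative of $h$ at $L'$ therefore sees only the group average of $m_{\le5}-m'_{\le5}$.

This average vanishes outside degree four. The invariant quartics are spanned by $x_a^2x_b^2$, $x_a^2|y|^2$ and $|y|^4$. On these, $L-L'$ is $O(\theta^2+\omega^2)$ by (7). So the two values of $h$ differ by $O(s^6\eta^2)$.

In degrees two and four we have
$$|m_2-I|^2-|m_2'-I|^2=|m_2-m_2'|^2,$$
$$|m_4-g_4|^2-|m_4'-g_4|^2=\sum_{a\ne b}(v_a\cdot v_b)^4+O(\theta^2).$$
Altogether, for small $s$,
$$F(L)-F(L')\ge b_1|m_1|^2+b_2|m_2-m_2'|^2+b_3|m_3|^2+b_5|m_5|^2-Cs^4\theta^2-Cs^6\eta^2\ge cs^5\eta^2.$$
Minimality forces $\eta=0$, and then (3) gives $L=L'$.

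Every relaxed minimizer thus has the form (5). By Sections 3.1 and 3.2, the infimum in (1) is not attained. Along a convergent minimizing sequence the matrices $X_i$ converge. So $2r$ points tend to the nonzero points $\pm t_ae_a$, and the other $M-2r=2d+4-M$ tend to zero. Bounded weights along a subsequence would make the limit an $M$-point functional, so the weights diverge. ∎

For $M=d+2$, minimizing over $w_0$ and $w$ shows that $L_*$ is the unique relaxed minimizer.

### 4.2 Fixed Kernels

When $s$ is fixed and $d$ is large, moments of all degrees contribute. We control them with a dimension-free inequality.

**Lemma 3 (Trace inequality).** *Let $\begin{pmatrix}A&B\\B^\top&U\end{pmatrix}$ be symmetric of rank at most $d+\ell$, where $A$ is $d\times d$ and $\ell\ge0$. Then*
$$\operatorname{tr}U\le|B|^2+\big(|I-A|^2+\ell\big)^{1/2}|U|.$$

*Proof.* Write the matrix as $VJV^\top$ with $J$ a diagonal sign matrix of size $d+\ell$. By perturbing $V$, we may assume that $A$ is invertible. We may also assume that $A$ is diagonal, with entries $\alpha_i$. Let $B_i$ be the rows of $B$. The Schur complement has rank at most $\ell$, so for some vectors $w_j$,
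$$U\preceq S:=\sum_{\alpha_i>0}B_i^\top B_i/\alpha_i+\sum_{j\le\ell}w_jw_j^\top.$$

For $t>0$, let $\varphi(x)=x-tx^2$ when $x\le1/(2t)$, and $\varphi(x)=1/(4t)$ otherwise. This function is nondecreasing and concave. The matrix $S$ is a sum of rank-one terms, and has the same nonzero eigenvalues as the Gram matrix of their vectors. Jensen's inequality on the diagonal of that Gram matrix gives
$$\operatorname{tr}U-t|U|^2\le\operatorname{tr}\varphi(U)\le\operatorname{tr}\varphi(S)\le\sum_{\alpha_i>0}\varphi(|B_i|^2/\alpha_i)+\frac\ell{4t}.$$
Now use $\varphi(x)\le\alpha x+(1-\alpha)^2/(4t)$ for $x,\alpha\ge0$, and optimize over $t$. ∎

The condition $\gamma\sigma^2\le(d-1)/(d+2)$ is equivalent to $s\le s_d:=2(d-1)/(3d)$.

**Proposition 1.** *There is an absolute constant $d_0$ with the following property. Let $d\ge d_0$, $1\le\lambda\le2$ and $\lambda s\le s_d$. Then every $L\in\mathcal R_{d+2}$ other than $L_*$ satisfies*
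$$2\lambda\langle G-L_*,L-L_*\rangle<\|L-L_*\|^2.$$

*Proof.* All constants in this proof are absolute. Put $a_j=2\lambda s^{2j}/(2^jj!)$, $A=m_2$, $T=m_3$, and
$$y_0^2=(m_0-1)^2+s|m_1|^2,\qquad y^2=b_2|I-A|^2,\qquad Y^2=\sum_{n\ge4}b_n|m_n|^2.$$
Suppose the inequality fails, that is,

$$y_0^2+y^2+b_3|T|^2+Y^2\le\sum_{j\ge2}a_j\operatorname{tr}H_{jj}. \tag{8}$$

We must show that $L=L_*$. The coefficients satisfy

$$\frac d{d-1}a_2\le b_3,\qquad a_j\le\tfrac49b_{j+1}\quad(j\ge3),\qquad \sum_{j\ge2}a_j|m_{2j}|\le\kappa Y, \tag{9}$$

where
$$\kappa^2=\sum_{j\ge2}\frac{a_j^2}{b_{2j}}=4\lambda^2\Big((1-s^2)^{-1/2}-1-\frac{s^2}2\Big).$$
The bracket divided by $s^4$ is increasing, and the bracket equals $3/\sqrt5-11/9<0.1195$ at $s=2/3$. Since $\lambda s\le2/3$, we get $\kappa\le Cs^2$ and $\kappa\le1.47\sqrt{b_2}$. We will use that $y^2+\frac59Y^2-1.48\,yY$ is positive definite.

*Step 1: rough bounds.* Lemma 3 with $\ell=2$ gives
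$$\operatorname{tr}H_{jj}\le|m_{j+1}|^2+(|I-A|+\sqrt2)|m_{2j}|.$$
Inserting this in (8) yields $y_0,y,Y\le Cs^2$. In particular, $m_0$, $|m_1|$, $|I-A|$ and $|m_4|$ are bounded. Inserting instead $\operatorname{tr}H_{jj}\le\sqrt{d+2}\,|m_{2j}|$ yields

$$s|T|^2\le C\sqrt d\,Y,\qquad |T|\le Cd^{1/4}. \tag{10}$$

*Step 2: removing two ranks.* Let $\hat q=q/\sqrt d$, a unit tensor. The Hankel form on $\{1,\hat q\}$ has bounded diagonal entries and off-diagonal entry $\sqrt d+O(1)$. For large $d$, its inverse has norm at most $2/\sqrt d$. Since $H(\hat q,\hat q)=\operatorname{tr}H_{22}/d$, the $(1,1)$ entry of the inverse is $O(|m_4|d^{-3/2})$.

Let $H^\circ_{ij}$, for $i,j\ge1$, be the blocks of $H$ with degree two restricted to traceless tensors. With $\tau=|L(x\hat q)|\le|T|$, we have

$$\operatorname{tr}H_{22}=\frac d{d-1}\operatorname{tr}H^\circ_{22},\qquad |H^\circ_{12}|^2=|T|^2-\tau^2. \tag{11}$$

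Let $H'=H^\circ-E$ be the Schur complement with respect to $\{1,\hat q\}$. Its rank is at most $d$. Let $v_j$ be the Frobenius norm of the block joining $\{1,\hat q\}$ to degree $j$. Then $E_{ij}$ has nuclear norm $\|E_{ij}\|_1\le2v_iv_j/\sqrt d$, and
$$v_1^2=|m_1|^2+\tau^2,\qquad v_2^2\le|I-A|^2+|m_4|^2,\qquad v_j^2\le|m_j|^2+|m_{j+2}|^2\quad(j\ge3).$$
The estimate on the $(1,1)$ entry improves one of these bounds:
$$\|E_{33}\|_1\le C\big(|T|^2|m_4|d^{-3/2}+|T||m_5|d^{-1/2}+|m_5|^2d^{-1/2}\big).$$

Put $D^2=y_0^2+y^2+Y^2+a_2\tau^2$ and $R=s^6|T||m_5|/\sqrt d$. Since $a_j\le C\min(b_j,b_{j+2})$, we have
$$v_1\le Cd^{1/4},\qquad s^2v_1\le CD,\qquad \sum_{j\ge2,\,j\ne3}a_jv_j^2\le CD^2.$$
These bounds, (10) and Cauchy–Schwarz give
$$\sum_{j\ge2}a_j\|E_{jj}\|_1\le C(d^{-1/2}D^2+R),$$
$$\sum_{j\ge2}a_j\big(2|m_{j+1}||E_{1j}|+|E_{1j}|^2\big)\le Cd^{-1/4}D^2,$$
$$|I-H'_{11}|\sum_{j\ge2}a_j|H'_{jj}|\le1.47\,yY+C(d^{-1/4}D^2+R).$$
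For the second line, each term has a factor $|T|/\sqrt d$ or $v_1/\sqrt d$, and the remaining factors sum to $O(D^2)$. For the third, use $|I-H'_{11}|\le|I-A|+2v_1^2/\sqrt d\le C$ and the first line.

Apply Lemma 3 with $\ell=0$ to degrees $1$ and $j$ of $H'$. Substitute the result into (8), using (9) and (11). The factor $d/(d-1)$ raises $1.47$ to at most $1.48$. For large $d$ we obtain

$$cD^2+\Big(b_3-\frac d{d-1}a_2\Big)|T|^2\le CR. \tag{12}$$

*Step 3: the remainder.* If $s\le1/4$, the coefficient of $|T|^2$ in (12) is at least $cs^3$. Also $R\le C(s^3|T|^2+D^2)/\sqrt d$. So $D=0$ and $T=0$.

Let $s>1/4$. Now $|m_5|\le CD$, so (10) and (12) give $D\le Cd^{-1/4}$. Hence $|I-H'_{11}|\le1/2$. The rank bound then implies $H'_{ij}=H'_{i1}(H'_{11})^{-1}H'_{1j}$, and so
$$\|H'_{21}\|_{\rm op}^2\le C|H'_{22}|\le CD.$$
As $|H'_{13}|\le CD$, we get $|H'_{23}|\le CD^{3/2}$. By (10), $E_{23}$ obeys the same bound, and therefore so does $H_{23}^\circ$.

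Let $f$ be the contraction of $m_5$ with $\hat q$, so that $|m_5|^2=|H^\circ_{23}|^2+|f|^2$. The tensor $\operatorname{Sym}(\hat q\otimes f)$ is the average of ten placements of $\hat q$. Each placement shares exactly one index with six others, and has inner product $|f|^2/d$ with those. For $d\ge6$ it follows that
$$|\operatorname{Sym}(\hat q\otimes f)|^2\le\frac{4+6/d}{10}|f|^2\le\tfrac12|f|^2.$$
Since $|f|^2=\langle m_5,\operatorname{Sym}(\hat q\otimes f)\rangle$, we get $|f|^2\le|m_5|^2/2$. Thus $|m_5|\le CD^{3/2}$, and (10) gives $R\le Cd^{-1/4}D^2$. Now (12) forces $D=0$, and (10) forces $T=0$. ∎

**Theorem 2 (Exact threshold).** *Let $d\ge d_0$, $M=d+2$ and $P=N(0,\sigma^2I_d)$. The infimum in (1) equals $\|\mu(P)-\Phi_*\|^2$ if and only if*
$$\gamma\sigma^2\le\frac{d-1}{d+2}.$$
*In this range no RKME exists. Every minimizing sequence converges to $\Phi_*$, all its points tend to the mean, and $\sum_m|\beta_m|\to\infty$.*

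*Proof.* For $s\le s_d$, Proposition 1 with $\lambda=1$ says that $L_*$ is the unique relaxed minimizer. The conclusions follow as at the end of the proof of Theorem 1.

Conversely, add $\delta_0$ to the left side of (4), with $n=d$. The resulting $(d+2)$-point functional $L$ has
$$m_{\le2}=(1,0,I),\qquad |m_3|^2=(d-1)\varepsilon^2,\qquad \operatorname{tr}H_{22}=d\varepsilon^2.$$
Hence
$$F(L)-F(L_*)=\Big(\frac{(d-1)s^3}6-\frac{ds^4}4\Big)\varepsilon^2+O(\varepsilon^4),$$
which is negative for small $\varepsilon$ when $s>s_d$. ∎

### 4.3 Finite Datasets

A sample is not symmetric, so we must understand the problem near $G$. Let $m^*=(1,0,I,0)$ and $p=(1,x_1,\dots,x_d,q)$.

**Lemma 4 (Rigidity).** *Let $d\ge3$. There is a smooth map $\Psi$, from a neighbourhood of $m^*$ to functionals of finite norm, such that $L=\Psi(m_{\le3})$ for every $L\in\mathcal R_{d+2}$ near $L_*$. The moments of $\Psi(m)$ through degree three are $m$, and the higher moments have zero derivative at $m^*$. For small $s$, the Hessian of $F\circ\Psi$ at $m^*$ is positive definite.*

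*Proof.* Use the space $\mathcal K$ from Theorem 1 with $r=0$; it consists of the traceless quadratics. Every monomial of degree four or five is a sum of products $fg$, with $f\in\mathcal K$ and $g$ either in $\mathcal K$ or a homogeneous cubic. Both $L_*(fp)$ and $L_*(gp)$ vanish. So (2) expresses $(m_4,m_5)$ as a smooth function of $m_{\le5}$ that vanishes at $L_*$ together with its derivative. The implicit function theorem determines $(m_4,m_5)$ from $m_{\le3}$, and (3) supplies the other moments.

At $L_*$, any product of three matrices $X_i$ vanishes. Hence (3) has zero derivative there for $n\ge6$. The Hessian is therefore $2\sum_{n\le3}b_n|u_n|^2+O(s^4)|u|^2$. ∎

We decrease $\gamma_d$ so that this Hessian is positive definite whenever $\gamma\sigma^2<\gamma_d$.

**Theorem 3 (Datasets).**

1. *Let $d\ge3$ and $M=d+2$. Assume that $\gamma\sigma^2<\gamma_d$, or that $d\ge d_0$ and $\gamma\sigma^2<(d-1)/(d+2)$. Draw $N$ independent examples from $N(0,\sigma^2I_d)$. For every $\epsilon>0$ there is $C$ such that, for large $N$ and with probability at least $1-\epsilon$, every reduced set within $1/N$ of the infimum in (1) satisfies*
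$$\max_m|z_m|\le C/\sqrt N,\qquad \sum_m|\beta_m|\ge N/C.$$
2. *Let $d=3$, $M=5$ and $\gamma\sigma^2<\gamma_3$. The probability that the sample has no RKME stays bounded away from zero as $N\to\infty$.*
3. *For every $\gamma>0$, $d\ge3$ and $M\ge5$, there are an $N$ and a nonempty open set of datasets in $(\mathbb R^d)^N$ that have no RKME of size $M$.*

*Proof of part 1.* Near $L_*$ in $\mathcal R_{d+2}$ we have $F(L)-F(L_*)\ge c\|L-L_*\|^2$. In the first range this follows from Lemma 4. In the second it follows from Proposition 1 with some $\lambda>1$.

The sample functional $G_N$ satisfies $\mathbb E\|G_N-G\|^2=O(1/N)$. A reduced set $L$ as in the statement satisfies
$$F(L)-F(L_*)\le2\|G_N-G\|\,\|L-L_*\|+O(1/N).$$
Uniqueness of the relaxed minimizer places $L$ near $L_*$. Quadratic growth then gives $\zeta:=\|L-L_*\|\le C/\sqrt N$ with the required probability.

For a traceless quadratic $f$ of unit norm, $L(f)$ and $L(fx)$ are $O(\zeta)$, and Lemma 4 gives $L(fq)=O(\zeta^2)$. The first row of $\Gamma^{-1}$ is $(0,\dots,0,1/d)+O(\zeta)$. By Lemma 1, each point $z$ of $L$ satisfies
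$$|f(z)|\le C(\zeta^2+\zeta|z|+\zeta|z|^2).$$
The maximum of the left side over $f$ is $\sqrt{1-1/d}\,|z|^2$, so $|z|\le C\zeta$. Since $L(q)$ is close to $d$, the total absolute weight is at least $c\zeta^{-2}$. Undoing the normalization changes only the constants.

*Proof of part 2.* For targets $G'$ near $G$, the function $m\mapsto\|G'-\Psi(m)\|^2$ is strictly convex on a fixed small closed ball around $m^*$. It has a unique critical point $\hat m(G')$ there, depending smoothly on $G'$. The derivative of $\hat m$ at $G$ is an invertible linear map applied to the moments of degree at most three. For $G'$ close enough to $G$, every minimizing sequence of five-point functionals eventually has the form $\Psi(m)$ with $m$ inside the ball.

Five weighted points in $\mathbb R^3$ have 20 parameters, and there are 20 moments of degree at most three. Near $L_*$ the points are distinct and the weights are nonzero, because $\Gamma$ is invertible. By Lemma 4, the map from parameters to these moments is locally injective. By invariance of domain it is open. An RKME of $G'$ must therefore be $\Psi(\hat m(G'))$.

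Define $\chi(m)=\operatorname{tr}X_3^2$, computed from the moments of $\Psi(m)$. For a five-point functional this is the sum of the squared third coordinates. So *no RKME exists if $\chi(\hat m(G'))<0$.*

To find negative values, put weight $2/(3\varepsilon^2)$ on each vertex of a centred equilateral triangle of radius $\varepsilon$ in the plane $x_3=0$. Divide the remaining weight $1-2/\varepsilon^2$ equally between the imaginary points $\pm he_3$, where $h^2=\varepsilon^2/(\varepsilon^2-2)$. This functional is real, has rank five, and tends to $L_*$. Its moments through degree three are $m^*+\varepsilon u$ for a fixed $u$. Hence
$$\chi(m^*+\varepsilon u)=2h^2=-\varepsilon^2+O(\varepsilon^4).$$
The first nonzero Taylor term of $\chi$ at $m^*$ is thus either linear, or quadratic and negative at $u$. In both cases it is negative on a nonempty open cone.

The functions $x^\alpha e^{-\gamma|x|^2}$ with $|\alpha|\le3$ are linearly independent modulo constants. By the central limit theorem, $\sqrt N(\hat m(G_N)-m^*)$ tends to a nondegenerate Gaussian vector. This vector lies in the cone with positive probability, which proves part 2.

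*Proof of part 3.* Choose $\sigma$ small. By part 2, there is a dataset in $\mathbb R^3$ whose functional $G_0$ lies in the neighbourhood used above and has $\chi(\hat m(G_0))<0$. Regard it as a dataset in $\mathbb R^d$. We first show that no target near $G_0$ has a best five-point approximation in $\mathbb R^d$.

Suppose instead that targets $G^{(n)}\to G_0$ have best approximations $L_n$. Projecting points onto $\mathbb R^3$ induces an orthogonal projection $\pi$ on functionals, and $\pi G_0=G_0$. Since $(L_n)$ is a minimizing sequence for $G_0$, so is $(\pi L_n)$, and $\|L_n-\pi L_n\|\to0$. Write $\pi L_n=\Psi(m^{(n)})$.

The five projected points are distinct. The remaining coordinates $x'$ are interpolated on them by the polynomial map $V_n=L_n(x'p)^\top\Gamma^{-1}p$, which tends to zero. Let $\Psi(m,V)$ be the pushforward of $\Psi(m)$ under $x\mapsto(x,V(x))$. Its moments of degree $j$, and their derivatives, are bounded by $C^j$, so it is smooth in $(m,V)$. It is a five-point functional whenever $\Psi(m)$ is.

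By the openness shown in part 2, $m^{(n)}$ is a critical point of $m\mapsto\|G^{(n)}-\Psi(m,V_n)\|^2$. Passing to the limit gives $m^{(n)}\to\hat m(G_0)$. This contradicts $\chi(m^{(n)})\ge0$.

Now let $M>5$, and let $\mu_0$ be the embedding of this dataset. The element
$$\mu_R=\mu_0+2\sum_{i=1}^{M-5}k(iRe_1,\cdot)$$
is a positive multiple of the embedding of a dataset with repeated points. Suppose that, along a sequence $R\to\infty$, some target within $1/R$ of $\mu_R$ has a best $M$-point approximation. Passing to a subsequence, split its points and the data points into clusters of bounded diameter whose mutual distances diverge.

These clusters are asymptotically orthogonal. Indeed, on a bounded number of points in a fixed ball, each coordinate satisfies a monic equation of bounded degree with bounded coefficients. A functional supported on such points therefore has $|m_j|\le C^{j+1}\|L\|$. Those of unit norm form a precompact set, and distant translates of a precompact set become orthogonal.

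The squared error is thus the sum of the cluster errors, up to $o(1)$. It is also at most $e^2+o(1)$, where $e\le1$ is the infimal five-point error for $\mu_0$. Leaving a distant data point without an approximating point costs $4$, so each receives at least one. At most five points remain for $\mu_0$, and they cost at least $e^2$.

All other cluster errors therefore tend to zero. The points near $\mu_0$ form a minimizing sequence, so there are exactly five of them. Holding the other points fixed, these five are optimal for a target tending to $\mu_0$. We have just excluded this.

So for some $R$, no target in a neighbourhood of $\mu_R$ has a best approximation. Existence is unaffected by scaling the target, and embeddings depend continuously on datasets. ∎

## 5 Related Work

Reduced set construction goes back to Burges [1996], and Wu et al. [2020] made it a learnware specification. Lei et al. [2024] study what the RKME discloses about the data. Belhadji et al. [2025] give algorithms for weighted quantization in the same norm, and Logarajah et al. [2026] study local minima and stationary points of the weighted objective. Our question concerns attainment of the global infimum.

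In kernel quadrature, total positivity underlies the classical theory of optimal nodes and positive weights on the line [Richter-Dyn, 1971; Braess, 1986]. Karvonen et al. [2019] examine positivity and magnitudes of the weights. Karvonen and Särkkä [2020] relate increasingly flat Gaussian kernels to polynomial quadrature, which is the viewpoint behind Section 4.1. To our knowledge, nonexistence of an optimal rule for the Gaussian kernel and the Gaussian measure has not been shown before.

Ill-posedness through colliding terms is well known for exponential sums [Braess, 1986]. De Silva and Lim [2008] proved that it occurs on sets of positive volume in low-rank tensor approximation, and theirs is the closest precedent for Theorem 3. Such examples can be obtained by placing the target at or near a degenerate limit. Here the target must be a probability distribution, and Section 3.3 shows that all such targets stay a positive distance from $\Phi_*$.

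Two algebraic facts motivated the proofs. The homogenized moments of $G$ through degree three form the cubic $x_0^3+3x_0|x|^2$, whose Waring rank is $2d$ [Landsberg and Teitler, 2010]. The count of 20 parameters in Theorem 3 is that of Sylvester's pentahedral theorem. Neither fact decides (1), where a small error in the third moments can be traded for a gain in higher ones. Theorem 2 determines when that trade pays.

## 6 Conclusion

The optimization that defines the RKME can have no solution. This happens for the isotropic Gaussian at ordinary bandwidths, and on open sets of datasets. Requiring nonnegative weights restores existence, because weak limits then have positive semidefinite Hankel forms of rank at most $M$ and are again $M$-point functionals.

The results concern global optimization, and an algorithm that stops early or at a local minimum may keep moderate weights. We have not computed $\gamma_d$ or $d_0$. We also leave open general datasets with $d=2$ or $M\in\{3,4\}$, Gaussian targets with $M\ge2d$, and whether a minimizer exists beyond the threshold of Theorem 2.

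## References

- A. Belhadji, D. Sharp and Y. Marzouk. Weighted quantization using MMD: From mean field to mean shift via gradient flows. arXiv:2502.10600, 2025.
- D. Braess. *Nonlinear Approximation Theory*. Springer, 1986.
- C. J. C. Burges. Simplified support vector decision rules. *ICML*, 1996.
- R. E. Curto and L. A. Fialkow. Solution of the truncated complex moment problem for flat data. *Memoirs of the AMS*, 119, 1996.
- V. de Silva and L.-H. Lim. Tensor rank and the ill-posedness of the best low-rank approximation problem. *SIAM J. Matrix Anal. Appl.*, 30, 2008.
- T. Karvonen, M. Kanagawa and S. Särkkä. On the positivity and magnitudes of Bayesian quadrature weights. *Statistics and Computing*, 29, 2019.
- T. Karvonen and S. Särkkä. Worst-case optimal approximation with increasingly flat Gaussian kernels. *Adv. Comput. Math.*, 46, 2020.
- J. M. Landsberg and Z. Teitler. On the ranks and border ranks of symmetric tensors. *Found. Comput. Math.*, 10, 2010.
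- H.-Y. Lei, Z.-H. Tan and Z.-H. Zhou. On the ability of developers' training data preservation of learnware. *NeurIPS*, 2024.
- T. J. Logarajah, J. Knoblauch and L. Sharrock. On the optimisation landscape of overparameterised weighted MMD. arXiv:2610.19861, 2026.
- J. D. Moore. Submanifolds of constant positive curvature I. *Duke Math. J.*, 44, 1977.
- N. Richter-Dyn. Properties of minimal integration rules II. *SIAM J. Numer. Anal.*, 8, 1971.
- X.-Z. Wu, W. Xu, S. Liu and Z.-H. Zhou. Model reuse with reduced kernel mean embedding specification. arXiv:2001.07135, 2020.
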